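\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\def\I{\mathbb{I}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathcal{R}}
\def\Rem{\mathrm{Rem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{KernelFDP: Calibrating Learned Discovery Thresholds\\ with Exact FDP Control and Optimal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypothesis features let a multiple testing procedure learn where to look, but the learned threshold must be calibrated, and calibration costs discoveries. For \texttt{NeuralFDR}, Xia, Zhang, Zou and Tse bounded the false discovery proportion (FDP) by $(1+\Delta)\alpha$ with probability $1-\beta$, where $\Delta$ grows with the number of folds and of candidate rules. We propose a calibration, \texttt{KernelFDP}, that has $\Delta=0$ for every number $n$ of hypotheses and every learner. We then determine, with the exact asymptotic constant, how many discoveries such a guarantee must cost relative to an oracle that observes the FDP. The lower bound holds at each regular model and for every valid procedure. \texttt{KernelFDP} attains it when its learners are accurate enough, and we construct such learners for broad nonparametric classes. For two-sided Gaussian tests the optimal loss has order $n^{3/5}$, whereas the bias of the mirroring estimator costs order $n$.
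\end{abstract}

\section{Introduction}
A genomic study may test millions of hypotheses, each of which comes with a p-value and with features such as location or expression level. The study is run once, so its authors care about the false discovery proportion (FDP) of the one list that they report. They would like this list to be as long as possible, subject to its FDP being at most $\alpha$ with probability $1-\beta$.

\texttt{NeuralFDR} \cite{xia} learns a feature-dependent threshold by cross validation and estimates false discoveries by counting p-values in the mirror image of the rejection region. With $n$ hypotheses, $M$ folds and $L$ candidate rules, its main theorem states that with probability at least $1-\beta$,
\begin{equation}\label{eq:old}
FDP\le(1+\Delta)\alpha,\qquad \Delta=O\Big(\sqrt{\tfrac{M}{\alpha n}\log\tfrac{ML}{\beta}}\Big).
\end{equation}
Only rules that reject a fixed fraction $c_0$ of the validation data are allowed. The slack $\Delta$ can always be removed by lowering the nominal level, at the cost of some discoveries. An improvement of \eqref{eq:old} must therefore be judged by that cost. In this paper we find the smallest possible cost and give a procedure that attains it.

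\paragraph{Contribution.}
\texttt{KernelFDP} accepts arbitrary cross-fitted thresholds and achieves $\Delta=0$ for all $n$, $M$ and $L$, with no condition on the number of rejections (Theorem \ref{th:valid}). We measure its loss against an oracle that knows the best ranking of the hypotheses and sees the FDP along it. At every regular model, and for every valid procedure, the $q$-quantile of this loss is at least
\[
(1-o(1))\,\frac{\omega_n(z_\beta+\Phi^{-1}(q))}{\lambda-\alpha},\qquad \beta<q<1
\]
(Theorem \ref{th:lower}). Here $z_\beta=\Phi^{-1}(1-\beta)$, $\lambda$ is the local false discovery rate at the optimal threshold, and $\omega_n$ is the value of a convex program that we solve explicitly. \texttt{KernelFDP} matches this bound, with a leading term free of $M$ and $L$ (Theorem \ref{th:upper}). One version, which is not told the model, does so at rates ranging from $n^{1/2}$ to nearly $n$ (Theorem \ref{th:adapt}).

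\paragraph{Related works.}
BH \cite{bh} controls the mean of the FDP, and IHW \cite{ihw} and AdaPT \cite{adapt} do so using features. AdaFDR \cite{adafdr}, the successor of \texttt{NeuralFDR}, uses two folds and improves \eqref{eq:old} to $\Delta=O(\sqrt{\log(1/\beta)/(\alpha n)})$. Exact FDP control is classical without features \cite{gw,gr}. With features it follows from the confidence envelopes of \cite{kr,mbr}, and from RESET \cite{reset}, which combines an arbitrary learner with the step-down method of \cite{luo}. So $\Delta=0$ by itself is not new. RESET is the procedure closest to ours, but neither it nor the others identify the loss that exact control requires.

On the side of power, Basu et al.\ \cite{basu} show that the local false discovery rate gives the optimal ranking; their data-driven rule is valid asymptotically, with a slack in $\alpha$. Nie and Wu \cite{nie} find first-order limits when the model is known. Our results concern the next term, for procedures that are valid in finite samples. The dichotomy between parametric and slower rates is known for estimating a constant null proportion \cite{nm}, and Neuvial \cite{neuvial} obtained the rates $n^{-r/(2r+1)}$ for kernel plug-in procedures without features.

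We borrow two ideas. Our kernels are feature-dependent versions of the accumulation functions of Li and Barber \cite{lb}. The duality between a bias--variance program and a hardest pair of distributions, and its use for quantiles of one-sided bounds, come from work on linear functionals by Donoho \cite{donoho} and Armstrong and Koles\'ar \cite{ak}. Our target is random and depends on the procedure. We handle this by perturbing the hidden labels while leaving the observations unchanged.

\section{Preliminaries}
Hypothesis $i$ has a p-value $P_i$, a feature $X_i\in\mathcal X$ and an unobserved label $H_i$, equal to $0$ for a null. As in \cite{xia}, a \emph{model} draws these triples independently from
\begin{equation}\label{eq:model}
X\sim\mu,\quad \P(H=0\mid X)=\pi_0(X),\quad [P\mid X,H=0]\sim\mathrm{Unif}(0,1),\quad [P\mid X,H=1]\sim f_1(\cdot\mid X).
\end{equation}
We write $D$ and $FD$ for the numbers of discoveries and false discoveries, and $FDP=FD/\max(D,1)$. For the rule that rejects when $P_i\le t_i$ we write $D(t)$ and $FD(t)$. Throughout, $\alpha\in(0,1)$ and $\beta\in(0,1/2]$ are fixed, and $\Phi$ is the standard normal distribution function.

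Write the density of $P$ given $X=x$ as $f(p\mid x)=\pi_0(x)(1+A(p,x))$. Then $A$ is the posterior odds of an alternative and $\ell=1/(1+A)$ is the local false discovery rate. The following conditions are used only for statements about power.

\begin{definition}(Regular model)
A model is regular if there are $c>0$, $\lambda\in(\alpha,1)$ and $t^*:\mathcal X\to[2c,1-2c]$ such that:
\begin{itemize}
\item[(R1)] $\pi_0\ge c$, each $A(\cdot,x)$ is non-increasing on $(0,1]$, and $\sup_xA(p,x)\to0$ as $p\to1$;
\item[(R2)] $\ell(t^*(x),x)=\lambda$, and $c\le\partial_p\ell(p,x)\le1/c$ whenever $|p-t^*(x)|\le c$;
\item[(R3)] $\P(H=0\mid P\le t^*(X))=\alpha$.
\end{itemize}
\end{definition}
Thus $\pi_0=f(1\mid\cdot)$ is the largest null proportion compatible with the observations, and $t^*$ is the optimal threshold of \cite[Theorem 2]{xia}.

\begin{definition}(Oracle and loss)
Sort the hypotheses by increasing $\ell(P_i,X_i)$, breaking ties by index. Let $D^*$ be the length of the longest initial segment whose realized FDP is at most $\alpha$. The loss of a procedure is $D^*-D$, and its $q$-quantile is $\mathcal Q_q=\inf\{y:\P(D^*-D\le y)\ge q\}$.
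\end{definition}

\paragraph{Motivating example.}
Suppose that a variant with feature $x$ has an effect with probability $\pi_1(x)$, in which case its z-score has mean $m(x)$. Two-sided p-values then have density
\[
f(p\mid x)=1-\pi_1(x)+\pi_1(x)e^{-m(x)^2/2}\cosh(m(x)z_{p/2}).
\]
Let $\pi_1$ and $m$ range over compact subsets of $(0,1)$ and $(0,\infty)$. The representation with $\pi_0=f(1\mid\cdot)$ is regular for each $\alpha<\E\pi_0(X)$, and $A(1-y,x)$ has order $y^2$. Every interval of large p-values contains some alternatives. A wide interval therefore gives a biased count of the nulls, and a narrow one gives a noisy count.

\section{Algorithm Description}
We must decide how to estimate false discoveries, how to tune the estimate, and how to bound its error when the thresholds are learned. We take these in turn.

\textbf{First}, we separate the p-values used for counting nulls from the shape of the rejection region.

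\begin{definition}(The kernel estimator)
A kernel is a bounded function $k(p\mid x)\ge0$ with $\int_0^1k(p\mid x)\,dp=1$ for every $x$. Given thresholds $t_i$ and kernels $k_i=k(\cdot\mid X_i)$, put $\widehat{FD}(t)=\sum_it_ik_i(P_i)$.
\end{definition}
For fixed $t_i$ and $k_i$, a null contributes $t_i$ on average to both $FD$ and $\widehat{FD}$, and alternatives can only increase $\widehat{FD}$. The mirroring estimator takes $k$ uniform on $(1-t(x),1)$. Storey's estimator \cite{storey} takes it uniform on a fixed interval. The choice $k\equiv1$ is credited to Ignatiadis in the closing note of \cite{xia}.

\textbf{Second}, the kernel should balance bias against noise. For $u>0$ define
\begin{gather}
b(k)=\E[H\,t^*(X)k(P\mid X)],\qquad
\sigma^2(k)=\E\big[(1-H)\big(\I_{\{P\le t^*(X)\}}-t^*(X)k(P\mid X)\big)^2\big],\nonumber\\
\omega_n(u)=\inf_k\big\{n\,b(k)+u\sqrt n\,\sigma(k)\big\}.\label{eq:omega}
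\end{gather}

\begin{lemma}\label{lm:water}(The optimal kernel)
Fix a regular model and $u>0$. For $\theta>0$ define $h_\theta(x)$ and $k_\theta$ by
\[
\int_0^1(h_\theta(x)-A(p,x))_+\,dp=\theta t^*(x),\qquad k_\theta(p\mid x)=\frac{(h_\theta(x)-A(p,x))_+}{\theta t^*(x)}.
\]
For large $n$ there is $\theta=\theta_n=O(n^{-1/2})$ with $\theta\sigma(k_\theta)=u/\sqrt n$. This $k_\theta$ attains \eqref{eq:omega}, and
\begin{equation}\label{eq:dual}
\omega_n(u)=n\,\E[\pi_0(X)t^*(X)(h_\theta(X)+\theta)].
\end{equation}
Moreover $\|h_\theta\|_\infty\to0$, $\sqrt n=O(\omega_n(u))$, $\omega_n(u)=o(n)$ and $\|k_\theta\|_\infty=o(\omega_n(u))$.
\end{lemma}

\textbf{Third}, the folds train on one another, so their errors may be dependent. Bounding them one at a time produces the factor $\sqrt M$ in \eqref{eq:old}. We confine this factor to a remainder by using a small pilot fold to learn a rough \emph{anchor} threshold.

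Split the hypotheses into a pilot $I_0$, possibly empty, and folds $I_1,\dots,I_M$. The split and any randomness in training are independent of the triples. Each hypothesis receives a threshold $t_i\in[0,1]$, which may depend on all features and on all p-values outside its own fold. From the pilot hypotheses alone we learn an anchor $\hat s:\mathcal X\to[0,1]$ and a kernel $\hat k$. Put $(s_i,k_i)=(\hat s(X_i),\hat k(\cdot\mid X_i))$ for $i\notin I_0$, and $s_i=0$, $k_i\equiv1$ for $i\in I_0$.

For a rescaling factor $\gamma\in\Gamma=\{1/n,2/n,\dots,2\}$, the error contributed by a null is $\gamma\xi_i(P_i)+\zeta_{i\gamma}(P_i)$, where
\[
\xi_i(p)=\I_{\{p\le s_i\}}-s_ik_i(p),\qquad
\zeta_{i\gamma}(p)=\I_{\{p\le\gamma t_i\}}-\gamma\I_{\{p\le s_i\}}-\gamma(t_i-s_i)k_i(p).
\]
The first parts are independent given the pilot, and the second parts are small when $\gamma\approx1$ and $t_i\approx s_i$. Fix $\epsilon\in(0,\beta/3)$. With norms taken over $p\in(0,1)$, define the observable quantities
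\begin{align*}
K&=\max_i\|k_i\|_\infty,\qquad v_i=\|\xi_i\|_2^2,\qquad \hat V=\sum_iv_ik_i(P_i),\qquad \hat S=\hat V^{1/2}+2K\sqrt{\log(1/\epsilon)},\\
G&=\min\Big\{z_{\beta-3\epsilon}\hat S+K/\epsilon,\ \ \hat S\sqrt{2\log(1/\epsilon)}+\log(1/\epsilon)\Big\},\\
\Rem(\gamma)&=\Big(2a\sum_i\|\zeta_{i\gamma}\|_2^2\Big)^{1/2}+a\max_i\|\zeta_{i\gamma}\|_\infty,\qquad a=(M+1)\log\frac{2n(M+1)}{\epsilon}.
\end{align*}
Our upper bound on $FD(\gamma t)$ is
\begin{equation}\label{eq:U}
U(\gamma)=\widehat{FD}(\gamma t)+\gamma G+\Rem(\gamma).
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{KernelFDP}}
\begin{algorithmic}[1]
\State Split the hypotheses into $I_0,\dots,I_M$. Learn $\hat s$ and $\hat k$ on $I_0$.
\For{$j=0,\dots,M$}
\State Learn $(t_i)_{i\in I_j}$ by any method that does not read the p-values in $I_j$.
\EndFor
\State Find the largest $\gamma\in\Gamma$ with $U(\gamma)\le\alpha D(\gamma t)$.
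\State Reject $\{i:P_i\le\gamma t_i\}$, or nothing if there is no such $\gamma$.
\end{algorithmic}
\end{algorithm}

\section{Results for Concrete Models}\label{sec:ex}
The size of $\omega_n$ is governed by the behavior of $A$ near $p=1$. We consider two kinds of regular model.

\paragraph{Flat edge.} There is a function $w\ge c$ such that $A(p,x)=0$ for $p\ge1-w(x)$, and $A(p,x)\ge c(1-w(x)-p)^{1/c}$ for smaller $p$. Put $\sigma_*^2=\E[\pi_0t^*(1+t^*/w)]$.

\paragraph{Power edge.} For some $r>0$ and some function $\kappa$ with values in $[c,1/c]$, we have $A(1-y,x)=\kappa(x)y^r(1+O(y^c))$ as $y\to0$, uniformly in $x$. Two-sided Gaussian tests have $r=2$, and mixtures of the uniform density with a decreasing $\mathrm{Beta}(\cdot,1)$ density have $r=1$. Put
\begin{equation}\label{eq:width}
J=\E\Big[\pi_0\,(t^*)^{\frac{2r+1}{r+1}}\kappa^{\frac1{r+1}}\Big],\qquad
\phi_n=\Big(\frac{(r+1)(2r+1)u^2}{2r^2Jn}\Big)^{\frac1{2r+1}},\qquad
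w_n=\phi_n\Big(\frac{t^*}{\kappa}\Big)^{\frac1{r+1}}.
\end{equation}

\begin{proposition}\label{pr:rates}
For a flat edge, $\omega_n(u)\sim u\sigma_*\sqrt n$. For a power edge, $\omega_n(u)\sim nJ\phi_n^r$. In the latter case there is also $c'>0$ such that every $t:\mathcal X\to[0,1]$ obeying the population mirror constraint $\P(P\ge1-t(X))\le\alpha\P(P\le t(X))$ has $\P(P\le t(X))\le\P(P\le t^*(X))-c'$.
\end{proposition}

Table \ref{tab} compares the optimal and mirror kernels. By the last statement of the proposition, training a different threshold cannot repair the linear loss of the mirror constraint.

\begin{table}[h]
\centering
\caption{Leading term of the objective \eqref{eq:omega}. Dividing by $\lambda-\alpha$ converts it to discoveries.}\label{tab}
\begin{tabular}{llll}
\toprule
Edge & Optimal kernel & Optimal value & Mirror kernel\\
\midrule
Flat, $w\ge t^*$ & uniform & $u\sqrt{n\E[\pi_0t^*(1+t^*/w)]}$ & $u\sqrt{2n\E[\pi_0t^*]}$\\
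Power, $r=2$ & parabolic & $(15u^2/8)^{2/5}(nJ)^{3/5}$ & order $n$\\
Power, $r=1$ & triangular & $(3u^2)^{1/3}(nJ)^{2/3}$ & order $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Guarantees}
\paragraph{FDP control for any learner.}
Our first result holds in every model \eqref{eq:model}, and also when the features and alternatives are dependent.

\begin{theorem}\label{th:valid}(Exact FDP control)
Suppose that, given all features, labels and non-null p-values, the null p-values are independent and uniform. With probability at least $1-\beta$, $FD(\gamma t)\le U(\gamma)$ for all $\gamma\in\Gamma$. Hence \texttt{KernelFDP} satisfies $\P(FDP>\alpha)\le\beta$.
\end{theorem}

\paragraph{The optimal number of discoveries.}
From now on fix $q\in(\beta,1)$ and put $u=z_\beta+\Phi^{-1}(q)>0$. Lower quantiles are uninformative, since a valid procedure may reject everything with probability $\beta$.

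\begin{theorem}\label{th:lower}(Lower bound at each model)
For each $n$, take any procedure, possibly randomized, that satisfies $\P(FDP>\alpha)\le\beta$ in every model \eqref{eq:model} with non-increasing $f_1(\cdot\mid x)$. At every regular model its loss satisfies
\[
\mathcal Q_q\ge(1-o(1))\frac{\omega_n(u)}{\lambda-\alpha}.
\]
\end{theorem}

\begin{remark}
There is no supremum over models in the conclusion. The procedure may be designed for the very model at which it is evaluated, and it need not use thresholds, kernels or sample splitting.
\end{remark}

\begin{theorem}\label{th:upper}(Matching upper bound)
Fix a regular model, and put $\delta=\max_i|t_i-t^*(X_i)|+\|\hat s-t^*\|_\infty$. Let $|I_0|$, $M$ and $\epsilon$ be deterministic functions of $n$, and suppose that:
\begin{itemize}
\item[(L1)] $|I_0|=o(\omega_n(u))$, $\epsilon\to0$ and $a=O(n^{1/4})$;
\item[(L2)] $\sum_i(t_i-t^*(X_i))^2=o_P(\omega_n(u))$ and $a\delta=o_P(1)$;
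\item[(L3)] $nb(\hat k)+u\sqrt n\sigma(\hat k)\le(1+o_P(1))\omega_n(u)$ and $\|\hat k\|_\infty=o_P(\epsilon\,\omega_n(u))$.
\end{itemize}
Then the loss of \texttt{KernelFDP} satisfies
\begin{equation}\label{eq:opt}
\mathcal Q_q=(1+o(1))\frac{\omega_n(u)}{\lambda-\alpha}.
\end{equation}
\end{theorem}

\begin{remark}
Take an empty pilot, $M=1$, threshold and anchor $t^*$, the kernel of Lemma \ref{lm:water}, and $\epsilon\to0$ slowly. These choices satisfy (L1)--(L3), and the resulting procedure remains valid in all other models. So Theorem \ref{th:lower} is sharp at \emph{every} regular model. For learned thresholds, a root mean square error of $o_P(n^{-1/4})$ always suffices for the first part of (L2).
\end{remark}

\paragraph{Optimality without knowing the model.}
Suppose that an estimator $\hat f$, computed from $N$ hypotheses, satisfies
\begin{equation}\label{eq:est}
\sup_{x\in\mathcal X,\ p_0\le p\le1}|\hat f(p\mid x)-f(p\mid x)|=o_P(N^{-1/4})\qquad\text{for each }p_0>0.
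\end{equation}
For example, let $\mathcal X=[0,1]^d$, let the feature density be bounded below, and let it and $f$ be H\"older of order greater than $(d+1)/2$ away from $p=0$. Then \eqref{eq:est} follows from the standard uniform rates for boundary-corrected density estimators \cite[Chapter 5]{gn}. Supp.\ Sec.\ \ref{sec:learn} turns any such $\hat f$ into learners for \texttt{KernelFDP}.

\begin{theorem}\label{th:adapt}(Adaptation)
With these learners, \texttt{KernelFDP} satisfies \eqref{eq:opt} at every regular model that has a flat or power edge and satisfies \eqref{eq:est}. It is not told the kind of edge or any of $c,\lambda,t^*,w,r,\kappa$. At a flat edge, the same procedure satisfies \eqref{eq:opt} for all $q\in(\beta,1)$.
\end{theorem}

\section{Discussion}
The cost of high-probability FDP control with features is the value of the program \eqref{eq:omega}, divided by $\lambda-\alpha$. Folds and candidate rules need not contribute to its leading term. The program also provides a training objective for the kernel, to accompany the usual objective for the threshold.

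Validity holds in finite samples, but optimality is asymptotic, for a fixed regular model and fixed $\beta$. It does not cover signals that become sparser as $n$ grows. At a power edge the kernel is tuned to one quantile. We have run no experiments, and the lower-order terms in \eqref{eq:U} may be substantial at moderate $n$.

\clearpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Training Details}\label{sec:learn}
For Theorem \ref{th:adapt}, take $|I_0|=\lceil n^{1/3}\rceil$, a fixed number $M\ge2$ of further folds of nearly equal size, and $\epsilon=\beta/(4\log n)$.

\textbf{Thresholds.} Given a training sample, compute $\hat f$ on its first half and replace it by its positive part. Let $\hat\pi_0=\min(\hat f(1\mid\cdot),1)$. For $l\in[0,1]$ put
\[
\hat t_l(x)=\sup\{p\in(0,1]:l\hat f(p\mid x)\ge\hat\pi_0(x)\},
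\]
with $\sup\emptyset=0$. Let $\hat\Psi(l)$ be the average of $\hat\pi_0(X)\hat t_l(X)-\alpha\I_{\{P\le\hat t_l(X)\}}$ over the second half. Output $\hat t_{\hat\lambda}$, where $\hat\lambda=\sup\{l\in[0,1]:\hat\Psi(l)\le0\}$. Training on the complement of $I_j$ gives the thresholds for $I_j$, and training on $I_0$ gives $\hat s$.

\textbf{Kernel.} Using the pilot estimates, put
\[
\hat A=\hat f/\hat\pi_0-1,\qquad \tau=e^{-\sqrt{\log n}},\qquad \hat y(x)=\inf\{y\in[0,1):\hat A(1-y,x)>n^{-1/12}\}.
\]
Fix any $x_0\in\mathcal X$. If $\hat y(x_0)>\tau$, let $\hat k(\cdot\mid x)$ be uniform on $(1-\hat y(x)+\tau,1)$. Otherwise put
\[
\hat r=\log_2\frac{\hat A(1-2\tau,x_0)}{\hat A(1-\tau,x_0)},\qquad \hat\kappa(x)=\tau^{-\hat r}\hat A(1-\tau,x).
\]
Compute $\hat w$ by substituting $\hat\pi_0,\hat s,\hat\kappa,\hat r$ for $\pi_0,t^*,\kappa,r$ in \eqref{eq:width}, with the expectation replaced by the pilot average. Then set
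\[
\hat k(1-y\mid x)=\frac{\hat r+1}{\hat r\,\hat w(x)}\Big(1-\big(y/\hat w(x)\big)^{\hat r}\Big)_+.
\]
If these formulas fail to define a kernel, use $\hat k\equiv1$.

\section{Proofs of the Theoretical Results}
Below, $C$ denotes constants that may depend on the model and on $\alpha,\beta,u$, and ``w.h.p.'' means with probability tending to one. Integrals are over $p$, on $(0,1)$ unless indicated. We write $\|\varphi\|_0^2=\E[\pi_0(X)\int\varphi(p,X)^2\,dp]$. Every conditioning includes the split and the training randomness.

In a regular model $c\le f(p\mid x)\le1/p$, since $f$ is a non-increasing density. With (R2), this gives $\P(|\ell-\lambda|\le y\mid X)\le Cy$ for all $y>0$, and hence
\begin{equation}\label{eq:margin}
\E[(y-|\ell(P,X)-\lambda|)_+\mid X]\le Cy^2.
\end{equation}
Put $\ell_i=\ell(P_i,X_i)$ and $\R^*=\{i:\ell_i\le\lambda\}=\{i:P_i\le t^*(X_i)\}$. For a rejection set $\R$, let $\Lambda(\R)=\sum_{i\in\R}(\lambda-1+H_i)$, and let $\Lambda^*=\Lambda(\R^*)$. Then
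\begin{equation}\label{eq:lag}
\alpha|\R|-FD(\R)=\Lambda(\R)-(\lambda-\alpha)|\R|.
\end{equation}

\subsection{Proof of Lemma \ref{lm:water}}
\begin{proof}
By (R1), $h\mapsto\int(h-A)_+$ increases continuously and strictly from $0$ to $\infty$ on $[0,\infty)$. So $h_\theta(x)$ exists and is continuous and increasing in $\theta$. Given $\eta>0$, choose $y>0$ with $A\le\eta$ on $[1-y,1]\times\mathcal X$. Then $h_\theta\le\eta+\theta/y$. Thus $\|h_\theta\|_\infty\to0$ as $\theta\to0$.

Let $A^*=1/\lambda-1$, so that $A\ge A^*$ for $p\le t^*$. Consider $\theta$ small enough that $\|h_\theta\|_\infty+\theta\le A^*$. Then $k_\theta$ vanishes for $p\le t^*$, and
\[
\theta^2\sigma^2(k_\theta)=\E\Big[\pi_0\Big(\theta^2t^*+\int(h_\theta-A)_+^2\Big)\Big].
\]
This is positive and continuous, and tends to $0$ with $\theta$. So $\theta_n$ exists for large $n$. Since $\sigma^2(k_\theta)\ge2c^2$, we have $\theta_n=O(n^{-1/2})$.

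Write $\theta=\theta_n$, $h=h_\theta$, $\xi^k=\I_{\{p\le t^*\}}-t^*k$, and
\begin{equation}\label{eq:g0}
g_0=h+\theta\xi^{k_\theta}=\begin{cases}h+\theta,&p\le t^*,\\ \min(h,A),&p>t^*.\end{cases}
\end{equation}
Then $0\le g_0\le A$, and $g_0=A$ wherever $k_\theta>0$. Every kernel has $\int\xi^k=0$, so
\[
t^*(h+\theta)=\int\xi^kg_0+t^*\int kg_0\le\theta\int\xi^k\xi^{k_\theta}+t^*\int kA.
\]
Multiply by $n\pi_0$, take expectations and apply Cauchy--Schwarz. This gives
\[
n\E[\pi_0t^*(h+\theta)]\le n\theta\sigma(k_\theta)\sigma(k)+nb(k)=u\sqrt n\sigma(k)+nb(k),
\]
with equality for $k=k_\theta$. This proves optimality and \eqref{eq:dual}, which implies $\omega_n(u)=o(n)$. Finally, $\omega_n(u)\ge u\sqrt n\sigma(k_\theta)\ge uc\sqrt n$, and
\[
\|k_\theta\|_\infty\le\frac{\|h\|_\infty}{2c\theta}=\frac{\|h\|_\infty\sqrt n\sigma(k_\theta)}{2cu}=o(\omega_n(u)).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pr:rates}}
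\begin{proof}
At a flat edge, $\theta t^*/h_\theta=\int(1-A/h_\theta)_+$ is at least $w$ and tends to $w$ as $\theta\to0$. So $k_\theta$ converges boundedly to the uniform kernel on $(1-w,1)$, which has $b=0$ and $\sigma=\sigma_*$. The claim follows from $u\sqrt n\sigma(k_{\theta_n})\le\omega_n(u)\le u\sqrt n\sigma_*$.

At a power edge, the support of $k_\theta$ shrinks to $p=1$ uniformly in $x$. Define $d(x)$ by $h_\theta=\kappa d^r$. Bounding $A$ between $(1\pm o(1))\kappa y^r$ and integrating gives, uniformly in $x$,
\[
\theta t^*\sim\frac r{r+1}\kappa d^{r+1},\qquad \int k_\theta^2\sim\frac{2(r+1)}{(2r+1)d}.
\]
With $\phi=((r+1)\theta/r)^{1/(r+1)}$ we get $d\sim\phi(t^*/\kappa)^{1/(r+1)}$, and therefore
\[
\sigma^2(k_\theta)\sim\frac{2(r+1)J}{(2r+1)\phi},\qquad \E[\pi_0t^*(h_\theta+\theta)]\sim J\phi^r.
\]
The equation $\theta^2\sigma^2(k_\theta)=u^2/n$ gives $\phi\sim\phi_n$. Now apply \eqref{eq:dual}.

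For the last claim, let $P_D(t)=\P(P\le t(X))$. By (R3) and then the mirror constraint,
\begin{align*}
(\lambda-\alpha)(P_D(t^*)-P_D(t))&=\E\int_t^{t^*}(\lambda-\ell)f+\alpha P_D(t)-\E[\pi_0t]\\
&\ge\E\Big[\int_t^{t^*}(\lambda-\ell)f+\pi_0\int_{1-t}^1A\Big].
\end{align*}
Both terms in the bracket are non-negative. If $t(x)\le c$, the first is at least $c^4/2$ by (R2). Otherwise the second is at least $c\int_{1-c}^1A(p,x)\,dp>0$. The expected minimum of these two bounds is positive and does not depend on $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:valid}}
\begin{proof}
Define
\[
T=\sum_i(1-H_i)\xi_i(P_i),\qquad Z(\gamma)=\sum_i(1-H_i)\zeta_{i\gamma}(P_i),\qquad W=\sum_iH_it_ik_i(P_i)\ge0.
\]
Then
\begin{equation}\label{eq:dec}
U(\gamma)-FD(\gamma t)=\gamma(W+G-T)+\Rem(\gamma)-Z(\gamma).
\end{equation}
Condition throughout on the features, labels and non-null p-values.

Given also the pilot p-values, all $s_i$ and $k_i$ are fixed, and $\xi_i=0$ on the pilot. So $T$ is a sum of independent centered variables in $[-K,1]$, where $K\ge1$. Its variance is $V=\sum_i(1-H_i)v_i$. By Lemma \ref{lm:known}(b) and Markov's inequality,
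\[
\P\big(T>z_{\beta-3\epsilon}\sqrt V+K/\epsilon\big)\le(\beta-3\epsilon)+\epsilon.
\]
By Lemma \ref{lm:known}(a), $T$ exceeds $\sqrt{2V\log(1/\epsilon)}+\log(1/\epsilon)$ with probability at most $\epsilon\le\beta-2\epsilon$. Both cutoffs are constants under our conditioning. Hence $T$ exceeds the smaller one with probability at most $\beta-2\epsilon$.

Next, $v_i\le s_i+s_i^2\int k_i^2\le2K$. For a null, $v_ik_i(P_i)$ is non-negative, with mean $v_i$ and second moment at most $v_i^2K\le2K^2v_i$. Apply Lemma \ref{lm:known}(a) to the negatives of these variables, with $B=0$. With probability at least $1-\epsilon$,
\[
\hat V\ge V-2K\sqrt{V\log(1/\epsilon)},
\]
which implies $\sqrt V\le\hat S$. Since $z_{\beta-3\epsilon}\ge0$, we conclude that $\P(T>G)\le\beta-\epsilon$.

Finally, given the p-values outside $I_j$, the functions $\zeta_{i\gamma}$ for $i\in I_j$ are fixed. This holds for $j=0$ too, because $s_i=0$ and $k_i\equiv1$ there. Also $\int\zeta_{i\gamma}=\min(\gamma t_i,1)-\gamma t_i\le0$. Lemma \ref{lm:cf} and a union bound over $\Gamma$ give $Z(\gamma)\le\Rem(\gamma)$ for all $\gamma$, with probability at least $1-\epsilon$. The theorem follows from \eqref{eq:dec}.
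\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
We show that for every $u>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:goal}
\limsup_n\P\big((\lambda-\alpha)(D^*-D)\le(1-\eta)\omega_n(u)\big)\le\Phi(u-z_\beta).
\end{equation}
To deduce the theorem, apply this with $(1-\eta)u$ in place of $u$. The right side is then less than $q$, and $\omega_n((1-\eta)u)\ge(1-\eta)\omega_n(u)$ by \eqref{eq:omega}. Then let $\eta\to0$.

\emph{Step 1: relabeling.} Write $\omega=\omega_n(u)$, and take $\theta,h,A^*,g_0$ from the proof of Lemma \ref{lm:water}. Put
\[
A'=\begin{cases}A-h-\theta,&p\le t^*,\\ \min\{(A-h)_+,\,A^*-h-\theta\},&p>t^*,\end{cases}\qquad g=A-A'.
\]
Then $A'$ is non-negative and non-increasing in $p$. Also $0\le g\le h+\theta$, with $g=h+\theta$ for $p\le t^*$. Comparison with \eqref{eq:g0} gives $0\le g-g_0\le\theta\I_{\{A^*-\theta<A<A^*\}}$. By (R2) this last set has length at most $C\theta$. Writing $\bar g(x)=\int g$ and using $\int g_0=h$, we obtain
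\begin{equation}\label{eq:gbar}
\|g-\bar g-\theta\xi^{k_\theta}\|_0\le C\theta^{3/2}.
\end{equation}
Draw the triples from the given model. Independently relabel each alternative as a null with probability $g(P_i,X_i)/A(P_i,X_i)$. Call the new labels $H_i'$, and use them to define $FDP'$ and $\Lambda'$. The observations, and hence the procedure's rejection set $\R$, are unchanged.

\emph{Step 2: the new labels are hard to tell from those of a model.} Let $Q_1$ be the law of $(P,X,H')$. With respect to $dp\,d\mu$, its density is $\pi_0(1+g)$ on nulls and $\pi_0A'$ on alternatives. Define $Q_0$ by replacing the null density with $\pi_0(1+\bar g)$. This preserves the mass at each $x$, so $Q_0$ is a model \eqref{eq:model} with non-increasing $f_1$. Therefore $Q_0^n(FDP'>\alpha)\le\beta$.

We have $dQ_1/dQ_0=1+Y$, where $Y=(1-H')(g-\bar g)/(1+\bar g)$. Under $Q_0$ this variable is centered, and $|Y|\le\|h\|_\infty+\theta\to0$. By \eqref{eq:gbar} and the choice of $\theta$, $n\E_{Q_0}Y^2\to u^2$. The central limit theorem and a second-order expansion of $\log(1+Y)$ show that $\mathcal L=dQ_1^n/dQ_0^n$ satisfies $\log\mathcal L\Rightarrow N(-u^2/2,u^2)$ under $Q_0^n$. With $\nu=\exp(uz_\beta-u^2/2)$, it follows that
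\begin{equation}\label{eq:np}
Q_1^n(FDP'>\alpha)\le\nu\beta+\E_{Q_0^n}(\mathcal L-\nu)_+=\nu\beta+1-\E_{Q_0^n}\min(\mathcal L,\nu)\longrightarrow\Phi(u-z_\beta).
\end{equation}

\emph{Step 3: keeping $FDP'\le\alpha$ forces a loss.} The number of relabeled members of $\R^*$ is binomial, with mean $\omega$ by \eqref{eq:dual}. Hence $\Lambda'(\R^*)=\Lambda^*-\omega+o_P(\omega)$.

Given the observations and the procedure's randomness, the $H_i'$ are independent, with null probabilities $\ell_i(1+g(P_i,X_i))$. So $\Lambda'(\R)-\Lambda'(\R^*)$ has conditional mean at most
\[
\sum_{i\in\R\triangle\R^*}\big(h(X_i)+\theta-|\ell_i-\lambda|\big).
\]
By Hoeffding's inequality, w.h.p.\ it exceeds its conditional mean by at most
\[
\sqrt{|\R\triangle\R^*|\log n}\le n^{-1/3}|\R\triangle\R^*|+n^{1/3}\log n.
\]
Thus w.h.p.
\[
\Lambda'(\R)-\Lambda'(\R^*)\le\sum_{i=1}^n\big(h(X_i)+\theta+n^{-1/3}-|\ell_i-\lambda|\big)_++n^{1/3}\log n.
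\]
By \eqref{eq:margin}, \eqref{eq:dual} and $\pi_0t^*\ge2c^2$, the sum has expectation at most $C(\|h\|_\infty+\theta)\omega+Cn^{1/3}=o(\omega)$. On the event $FDP'\le\alpha$, identity \eqref{eq:lag} and Lemma \ref{lm:oracle} therefore give
\[
(\lambda-\alpha)D\le\Lambda'(\R)\le\Lambda^*-\omega+o_P(\omega)=(\lambda-\alpha)D^*-\omega+o_P(\omega).
\]
So the probability in \eqref{eq:goal} is at most $Q_1^n(FDP'>\alpha)+o(1)$, and \eqref{eq:np} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
By Theorems \ref{th:valid} and \ref{th:lower}, only the upper bound is needed. Write $\omega=\omega_n(u)$, $t_i^*=t^*(X_i)$, $\hat b=b(\hat k)$, $\hat\sigma=\sigma(\hat k)$ and $\hat K=\|\hat k\|_\infty\ge K$. By Lemma \ref{lm:water} and (L3), each of $\sqrt n$, $n\hat b$ and $\sqrt n\hat\sigma$ is $O_P(\omega)$. The triangle inequality gives $2c\|\hat k\|_0\le1+\hat\sigma$, so
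\begin{equation}\label{eq:knorm}
\sqrt n\|\hat k\|_0=O_P(\omega).
\end{equation}
We estimate the terms of \eqref{eq:dec}.

\emph{Step 1: the leading terms.} Condition on the pilot. The other $n'=n-|I_0|\sim n$ triples remain i.i.d. Each summand of $T$ outside the pilot has standard deviation $\sigma_s=\|\I_{\{p\le\hat s\}}-\hat s\hat k\|_0$, and $|\sigma_s-\hat\sigma|\le\sqrt\delta+\delta\|\hat k\|_0$. By \eqref{eq:knorm}, $\sqrt{n'}\sigma_s=\sqrt n\hat\sigma+o_P(\omega)$. Lemma \ref{lm:known}(b) gives, on an enlarged probability space, a standard normal $\mathcal N$ with
\[
T=\sqrt{n'}\sigma_s\mathcal N+O_P(\hat K)=\sqrt n\hat\sigma\mathcal N+o_P(\omega).
\]
Next, $W\le|I_0|+(1+C\delta)\sum_{i\notin I_0}H_it_i^*k_i(P_i)$. The last sum has conditional mean at most $n\hat b$ and variance at most $\hat Kn\hat b=o_P(\omega^2)$. Hence $W\le n\hat b+o_P(\omega)$.

Since $v_i\le2\hat K$ and $t^*\ge2c$, the conditional mean of $\hat V$ is at most $n'\sigma_s^2+\hat Kn\hat b/c=n\hat\sigma^2+o_P(\omega^2)$. Its summands lie in $[0,2\hat K^2]$, so its conditional variance is $o_P(\omega^4)$. Thus $\hat S\le\sqrt n\hat\sigma+o_P(\omega)$ and $G\le z_\beta\sqrt n\hat\sigma+o_P(\omega)$, using $\hat K/\epsilon=o_P(\omega)$. Together,
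\begin{equation}\label{eq:lead}
W+G-T\le n\hat b+(z_\beta-\mathcal N)\sqrt n\hat\sigma+o_P(\omega).
\end{equation}

\emph{Step 2: a window of rescalings.} By (L2), Cauchy--Schwarz and $\omega=o(n)$, we have $\omega+\sum_i|t_i-t_i^*|=o_P(\sqrt{n\omega})$. So there is a deterministic sequence $\rho=\rho_n\to0$ with
\[
n\rho^2=o(\omega),\qquad \omega+\sum_i|t_i-t_i^*|=o_P(n\rho).
\]
By (L1) and $\sqrt n=O(\omega)$, also $an\rho=o(n^{3/4}\omega^{1/2})=o(\omega^2)$. All estimates in this step are uniform over $\gamma\in\Gamma$ with $|\gamma-1|\le\rho$. W.h.p.\ $\delta+\rho\le c$, and then $|\gamma t_i-t_i^*|\le c$ for all $i$.

We apply Lemma \ref{lm:cf} to three families of variables and their negatives, conditioning on all features and on the triples outside each fold. The total failure probability over $\Gamma$ is at most $6\epsilon\to0$.

The first family is $(1-H_i)\zeta_{i\gamma}(P_i)$, which is conditionally centered when $\gamma t_i\le1$. It gives $|Z(\gamma)|\le\Rem(\gamma)$. From the definition of $\zeta_{i\gamma}$,
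\[
\max_i\|\zeta_{i\gamma}\|_\infty\le C(1+\delta\hat K),\qquad
\sum_i\|\zeta_{i\gamma}\|_2^2\le C\Big(|I_0|+n\rho+n\delta+\delta^2\sum_{i\notin I_0}\|k_i\|_2^2\Big).
\]
The last sum is $O_P(\omega^2)$, by \eqref{eq:knorm}, $\pi_0\ge c$ and Markov's inequality. Using (L1) and $a\delta=o_P(1)$, we get
\begin{equation}\label{eq:rem}
\Rem(\gamma)+|Z(\gamma)|=o_P(\omega).
\end{equation}

The other two families are $\chi_i(\I_{\{P_i\le\gamma t_i\}}-\I_{\{P_i\le t_i^*\}})$, with $\chi_i=1$ and with $\chi_i=\lambda-1+H_i$. These variables are bounded by $1$, and their conditional second moments sum to at most $C\sum_i|\gamma t_i-t_i^*|=O_P(n\rho)$. So each sum is within $o_P(\omega)$ of the sum of its conditional means. For $\chi_i=1$ this reads
\begin{equation}\label{eq:count}
D(\gamma t)=|\R^*|+F(\gamma)+o_P(\omega),\qquad F(\gamma)=\sum_i\int_{t_i^*}^{\gamma t_i}f(p\mid X_i)\,dp.
\end{equation}
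In the other case the conditional means are $\int_{t_i^*}^{\gamma t_i}(\lambda-\ell)f$. By (R2) their absolute values sum to at most $C\sum_i(\gamma t_i-t_i^*)^2=o_P(\omega)$. Therefore
\begin{equation}\label{eq:flat}
\Lambda(\{i:P_i\le\gamma t_i\})=\Lambda^*+o_P(\omega).
\end{equation}

\emph{Step 3: a feasible rescaling.} Fix $\eta>0$. W.h.p.\ the slope of $F$ on $[1-\rho,1+\rho]$ lies between $c^2n$ and $n/c$. Also $F(1)=o_P(n\rho)$, $\omega=o(n\rho)$, and $D^*-|\R^*|=O_P(\sqrt n)$ by Lemma \ref{lm:oracle}. The grid has spacing $1/n$, so by \eqref{eq:count} the window w.h.p.\ contains a grid point $\gamma_0$ with
\[
(\lambda-\alpha)(D^*-D(\gamma_0t))=(1+2\eta)\omega+o_P(\omega).
\]
Combining \eqref{eq:lag}, \eqref{eq:dec}, \eqref{eq:rem}, \eqref{eq:flat} and Lemma \ref{lm:oracle},
\[
\alpha D(\gamma_0t)-U(\gamma_0)=(1+2\eta)\omega-\gamma_0(W+G-T)+o_P(\omega).
\]
The event $z_\beta-\mathcal N\le(1+\eta)u$ has probability $\Phi((1+\eta)u-z_\beta)>q$. On it, \eqref{eq:lead} and (L3) show that the last display is at least $\eta\omega+o_P(\omega)$. When it is non-negative, the algorithm selects some $\gamma\ge\gamma_0$ and makes at least $D(\gamma_0t)$ discoveries. Hence $(\lambda-\alpha)\mathcal Q_q\le(1+3\eta)\omega$ for large $n$.
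\end{proof}

\subsection{Proof of Theorem \ref{th:adapt}}
\begin{proof}
Here $a=O(\log n)$ and $|I_0|=o(\sqrt n)$, so (L1) holds. We verify (L2) and (L3).

\emph{Thresholds.} For a training sample of size $N$, choose a deterministic $e=o(N^{-1/4})$ such that $N^{-1/2}=o(e)$ and the error in \eqref{eq:est} for $p_0=c$ is $o_P(e)$. Then $\hat\pi_0/\hat f=\ell+o_P(e)$ uniformly for $p\ge c$. By (R2) and the monotonicity of $\ell$, w.h.p., for all $x$ and both signs,
\begin{equation}\label{eq:sand}
ce/2\le\pm\big(\hat t_{\lambda\pm e}(x)-t^*(x)\big)\le2e/c.
\end{equation}
Given the first half of the sample, $\hat\Psi$ is a difference of two averages of i.i.d.\ $[0,1]$-valued functions that are monotone in $l$. Each such function is the integral of the indicators of its level sets, and these sets are nested in $l$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the expected uniform deviation over nested sets is $O(N^{-1/2})$. Using (R3), we get, uniformly in $l$,
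\[
\hat\Psi(l)=\E_X\int_{t^*}^{\hat t_l}(\ell-\alpha)f+o_P(e).
\]
By \eqref{eq:sand} and $\lambda>\alpha$, w.h.p.\ this is negative at $l=\lambda-e$ and positive for all $l\ge\lambda+e$. So $|\hat\lambda-\lambda|\le e$, and \eqref{eq:sand} gives $\|\hat t_{\hat\lambda}-t^*\|_\infty\le2e/c$. Applying this to the fixed number of training samples gives $\max_i|t_i-t^*(X_i)|=o_P(n^{-1/4})$ and $\delta=o_P(n^{-1/12})$. This proves (L2).

\emph{Kernel at a flat edge.} The pilot estimate satisfies $\hat A=A+o_P(n^{-1/12})$ uniformly for $p\ge c$. Since $\tau$ decays more slowly than any power of $n$, w.h.p.\ $w\le\hat y\le w+\tau$ everywhere. The first branch is therefore used, and $\hat k$ is uniform on an interval ending at $1$ with length in $[w-\tau,w]$. Thus $b(\hat k)=0$, $\sigma(\hat k)\to\sigma_*$, and $\hat k$ is bounded by a constant. By Proposition \ref{pr:rates}, (L3) holds for every $u>0$.

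\emph{Kernel at a power edge.} Now w.h.p.\ $\hat y(x_0)\le Cn^{-1/(12r)}<\tau$, so the second branch is used. For $y\in\{\tau,2\tau\}$ we have $\hat A(1-y,x)=\kappa(x)y^r(1+O_P(\tau^c))$ uniformly in $x$. Hence $\hat r-r=O_P(\tau^c)=o_P(1/\log n)$. It follows that $\hat\kappa/\kappa\to1$ uniformly, that the estimate of $J$ is consistent, and that $\hat w/w_n\to1$ uniformly, all in probability. Integrating the formula for $\hat k$ gives
\[
b(\hat k)=(1+o_P(1))\frac{J\phi_n^r}{2r+1},\qquad \sigma^2(\hat k)=(1+o_P(1))\frac{2(r+1)J}{(2r+1)\phi_n}.
\]
By \eqref{eq:width}, $u\sqrt n\sigma(\hat k)=(1+o_P(1))\frac{2r}{2r+1}nJ\phi_n^r$. The objective is therefore $(1+o_P(1))nJ\phi_n^r$, which matches Proposition \ref{pr:rates}. Finally $\|\hat k\|_\infty=O_P(n^{1/(2r+1)})$, while $\epsilon\,\omega_n(u)$ has order $n^{(r+1)/(2r+1)}/\log n$. So (L3) holds, and Theorem \ref{th:upper} applies.
\end{proof}

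\subsection{Ancillary lemmas}
\begin{lemma}\label{lm:known}(Known inequalities)
Let $Y_i$ be independent, with $V=\sum_i\E Y_i^2<\infty$.
\begin{itemize}
\item[(a)] (Bernstein \cite[Theorem 2.10]{blm}) If $Y_i\le B$ with $B\ge0$, then for $x>0$,
$\P\big(\sum_i(Y_i-\E Y_i)>\sqrt{2Vx}+Bx\big)\le e^{-x}$.
\item[(b)] (Goldstein \cite[Theorem 1.1]{gold}) If $\E Y_i=0$ and $|Y_i|\le K$, there is a coupling with a standard normal $\mathcal N$ such that $\E|\sum_iY_i-\sqrt V\mathcal N|\le K$.
\end{itemize}
\end{lemma}
Goldstein bounds the $L^1$ distance between $\Phi$ and the distribution function of the standardized sum by $V^{-3/2}\sum_i\E|Y_i|^3$. Part (b) follows by the quantile coupling.

\begin{lemma}\label{lm:cf}(Cross-fitted sums)
Suppose that for each $j=0,\dots,M$ the variables $(Y_i)_{i\in I_j}$ are independent given a $\sigma$-field $\mathcal F_j$, with $|Y_i|\le B_i$ for $\mathcal F_j$-measurable $B_i$. For $i\in I_j$ write $\E_i=\E[\,\cdot\mid\mathcal F_j]$. With probability at least $1-\epsilon/(2n)$,
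\[
\sum_i(Y_i-\E_iY_i)\le\Big(2a\sum_i\E_iY_i^2\Big)^{1/2}+a\max_iB_i.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lm:known}(a) conditionally in each fold, with $x=a/(M+1)$. Take a union bound over the folds, and add the $M+1$ bounds using Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lm:oracle}(The oracle)
In a regular model, $(\lambda-\alpha)D^*=\Lambda^*+O_P(n^{1/3}\log n)$ and $D^*=|\R^*|+O_P(\sqrt n)$.
\end{lemma}
\begin{proof}
Let $\R_m$ be the first $m$ hypotheses in the oracle's order, so that $\R^*=\R_{m^*}$ with $m^*=|\R^*|$. By (R3), $\Lambda^*-(\lambda-\alpha)m^*$ is a sum of bounded centered i.i.d.\ terms, and so is $O_P(\sqrt n)$. It therefore suffices to prove the first claim.

Given the observations, Hoeffding's inequality and a union bound show that w.h.p., for all $m$,
\begin{equation}\label{eq:hoef}
\Big|\Lambda(\R_m)-\Lambda^*+\sum_{i\in\R_m\triangle\R^*}|\ell_i-\lambda|\Big|\le\sqrt{|m-m^*|\log n}.
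\end{equation}
The right side is at most $n^{-1/3}|m-m^*|+n^{1/3}\log n$. By \eqref{eq:lag} and \eqref{eq:margin},
\[
(\lambda-\alpha)D^*\le\Lambda(\R_{D^*})\le\Lambda^*+\sum_i(n^{-1/3}-|\ell_i-\lambda|)_++n^{1/3}\log n=\Lambda^*+O_P(n^{1/3}\log n).
\]
Conversely, take $m=\lfloor(\Lambda^*-n^{1/3})/(\lambda-\alpha)\rfloor$, so that $|m-m^*|=O_P(\sqrt n)$. By (R2), w.h.p.\ at least $c^2n^{2/3}/2$ of the $\ell_i$ lie within $n^{-1/3}$ of $\lambda$ on each side. So w.h.p.\ $0\le m\le n$, and $|\ell_i-\lambda|\le n^{-1/3}$ on $\R_m\triangle\R^*$. Then \eqref{eq:hoef} gives $\Lambda(\R_m)\ge\Lambda^*-O_P(n^{1/4}\sqrt{\log n})$, which w.h.p.\ is at least $(\lambda-\alpha)m$. By \eqref{eq:lag}, $\R_m$ has FDP at most $\alpha$, and so $D^*\ge m$.
\end{proof}

\end{document}
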